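# Exact Adaptive Importance Sampling, with Faster Algorithms for Linear Models and Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling coordinates in proportion to the current gradient is usually considered too expensive, because it seems to require the full gradient. We show that for generalized linear models this distribution can be sampled exactly along an entire optimization run, outside an event of arbitrarily small probability. One draw costs as much as one dense partial derivative, up to logarithmic factors.

We then design an accelerated coordinate descent method that turns such draws into a worst-case speed-up. For a $d\times n$ data matrix, coordinate smoothness $L$ and box constraints or $\ell_1$ regularization, it reaches accuracy $\varepsilon$ in time $\tilde O(nd+d\sqrt{nL/\varepsilon}\,\|x^\star\|_1)$. This is up to $\sqrt n$ times smaller than the bound for accelerated descent with fixed sampling. As a consequence, zero-sum games and hard-margin support vector machines can be solved in time $\tilde O(nd+d\sqrt n/\varepsilon)$. For dense matrices with $n\gg d$, this improves on both variance reduction and ball acceleration.

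## 1 Introduction

Coordinate descent (CD) and stochastic gradient descent (SGD) read one column or one example of the data per step. Their speed depends on how it is selected. Fixed importance sampling is well understood [22], also in combination with acceleration [1, 12, 23, 25]. Adaptive rules that use the current gradient can make up to $n$ times more progress per step [24, 27, 29]. For a dense $d\times n$ data matrix, however, the gradient costs $nd$ operations and a step costs only $d$.

Stich, Raj and Jaggi [27] therefore replace the gradient by safe upper and lower bounds on its entries, and compute the best sampling for these bounds. Their scheme takes $O(n\log n)$ extra time per step. Its one-step guarantee is never worse than that of smoothness-based sampling, but the size of the gain depends on the quality of the bounds. Sketching has since been used for SGD on regression problems. Mahabadi, Woodruff and Zhou [21] come within a constant factor of the optimal variance for $T$ steps, after $\tilde O(nd^2+Td^2)$ preprocessing.

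Two questions remain. Can the gradient-based distribution itself be sampled at the price of a fixed one? And does adaptive sampling then reduce the total running time, compared with the best accelerated methods?

**Our contributions.** We answer both questions positively for generalized linear models (GLMs). Specifically, we

1. give an accelerated CD method with gradient-based sampling that needs $\tilde O(n+\|x^\star\|_1\sqrt{\operatorname{Tr}[\mathbf L]/\varepsilon})$ coordinate updates on any smooth convex problem with box constraints (Section 2);
2. show that safe bounds on *blocks* of coordinates give exact gradient-based draws in time $\tilde O(d)$ each (Section 3);
3. combine the two into our main result, the running time
$$\tilde O\Big(nd+d\,\|x^\star\|_1\sqrt{\operatorname{Tr}[\mathbf L]/\varepsilon}\Big)$$
for the Lasso, sparse logistic regression and related models, and deduce the bound $\tilde O(nd+d\sqrt n/\varepsilon)$ for matrix games (Section 4);
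4. show that the Cauchy–Schwarz bounds of [27] cannot give this rate, and that a similar sampler for SGD with classification losses is unlikely to exist (Section 5).

**Notation.** We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $\Delta^n$ for the probability simplex. The function $f\colon\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla_if$ is $L_i$-Lipschitz along the $i$-th coordinate, where $L_i>0$. We put $\mathbf L=\operatorname{diag}(L_1,\dots,L_n)$. Then
$$f(y+v)\le f(y)+\langle\nabla f(y),v\rangle+\tfrac12\Big(\sum_i\sqrt{L_i}\,|v_i|\Big)^2. \tag{1}$$
Indeed, $y+v$ is the convex combination of the points $y+v_ie_i/\theta_i$ with weights $\theta_i\propto\sqrt{L_i}|v_i|$.

Running times count real arithmetic operations, elementary functions and uniform random numbers. The symbol $\tilde O$ hides polylogarithmic factors in the problem parameters and the inverse failure probability.

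## 2 Accelerated Importance Sampling with Full Information

In this section we count only coordinate updates and treat sampling as free. We minimize $f$ over a box $X=\prod_i[0,c_i]$ with $0<c_i\le\infty$. Let $x^\star$ be a minimizer, let $f^\star=f(x^\star)$, and suppose that a positive bound $R\ge\|x^\star\|_1$ is known. Replacing $c_i$ by $\min\{c_i,R\}$, we assume $c_i\le R$.

### 2.1 The Method

Put $\nu=R/n$ and let $x^0$ have entries $\min\{\nu,c_i\}$. Let $\Delta\ge\max\{f(x^0)-f^\star,\varepsilon\}$ be given; it enters the complexity only through logarithms. Set
$$\Lambda=12+2\ln\frac{n\Delta}{\varepsilon},\qquad B=8\Lambda R,\qquad \tau=\min\Big\{\frac12,\ \frac1{8B}\sqrt{\frac{\varepsilon}{\operatorname{Tr}[\mathbf L]}}\Big\},$$
$$\Gamma_k=\frac R\Delta(1-\tau)^{-k},\qquad \alpha_k=\tau\Gamma_{k+1}=\Gamma_{k+1}-\Gamma_k .$$
Let $T$ be the first index with $\Gamma_T\ge B/\varepsilon$. We use the mirror map $\phi$ on $(0,\infty)$ given by
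$$\phi'(z)=\begin{cases}1-\nu/z,&z\le\nu,\\ \ln(z/\nu),&z\ge\nu,\end{cases}\qquad\text{so that}\qquad \phi''(z)=\max\Big\{\frac1z,\frac{\nu}{z^2}\Big\}.$$
It is an entropy for large entries and a logarithmic barrier for small ones.

**Algorithm 1 (accelerated CD with gradient-based sampling).** Start with $x=z=x^0$ and $w=(1,\dots,1)$. For $k=0,\dots,T-1$:

1. Let $y=(1-\tau)x+\tau z$, $\ g=\nabla f(y)$ and $\bar w_i=(1-\tau)w_i+\tau$. Let $\chi_i=\min\{1,z_i/\nu\}$ if $z_i\le c_i/2$, and $\chi_i=0$ otherwise.
2. For every $i$ toss three coins, all independent, with success probabilities
$$s_i=1-e^{-4\alpha_k\chi_i|g_i|},\qquad q_i=\sqrt{\frac{L_iz_i}{3B\operatorname{Tr}[\mathbf L]}},\qquad r_i=\frac{\tau}{\bar w_i}. \tag{2}$$
Let $S_k$ be the set of indices with at least one success. It contains $i$ with probability $p_i=1-(1-s_i)(1-q_i)(1-r_i)$.
3. For $i\in S_k$ compute
$$z_i^+=\min\big\{c_i,\ (\phi')^{-1}\big(\phi'(z_i)-\alpha_kg_i/p_i\big)\big\}, \tag{3}$$
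and set $x_i\leftarrow y_i+\frac{\tau}{p_i}(z_i^+-z_i)$, then $z_i\leftarrow z_i^+$ and $w_i\leftarrow\tau/p_i$.
4. For $i\notin S_k$ set $x_i\leftarrow y_i$ and $w_i\leftarrow\bar w_i$.

Return $x$.

The coupling of $x$, $y$ and $z$ is that of [12, 25]. Regularizers that mix entropy with a barrier come from the bandit literature [4], and iterate-dependent coordinate sampling was used in [26]. The new element is the sampling (2) and its analysis.

Each coin has one task. The coin $q_i$ visits large coordinates often enough for acceleration. The coin $r_i$ keeps $x$ feasible although the probabilities change over time. The gradient coin $s_i$ visits a coordinate before its step becomes too long.

The barrier limits the cost of the gradient coin. Whenever $s_i$ is comparable to $p_i$, the update changes $z_i$ by a constant factor. This uses up $\Omega(R/n)$ of a potential whose initial value is $\tilde O(R)$.

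### 2.2 Convergence

**Theorem 2.1.** *Let $H=2+\ln(1/\tau)$ and $N=2HT+151H^2\Lambda n$. The iterates of Algorithm 1 lie in $X$. With probability at least $3/4$, its output satisfies $f(x)-f^\star\le\varepsilon$ and $\sum_k|S_k|\le8N$. Moreover,*
$$T\le\Lambda/\tau\qquad\text{and}\qquad N=\tilde O\Big(n+R\sqrt{\operatorname{Tr}[\mathbf L]/\varepsilon}\Big).$$

The proof is in Appendix A.

**Comparison with fixed sampling.** For accelerated CD with a fixed distribution $\pi$, started at the origin, the leading term of the known bound is $(\sum_iL_i(x_i^\star)^2/\pi_i^2)^{1/2}/\sqrt\varepsilon$ [25]. Given $\pi$, multiply the $i$-th variable by $\sqrt{L_i/\pi_i}$. The new smoothness constants are $\pi_i$ and sum to one. By Cauchy–Schwarz, the new $\ell_1$ norm of the solution is
$$\sum_i\sqrt{L_i/\pi_i}\;x_i^\star\le\Big(\sum_iL_i(x_i^\star)^2/\pi_i^2\Big)^{1/2}.$$
Hence, with $R$ of the right order, the leading term of Theorem 2.1 is never worse than that of a prescribed fixed sampling, up to logarithms.

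For $L_i=L$ and uniform $\pi$, the factor $n\|x^\star\|_2$ is replaced by $\sqrt n\|x^\star\|_1$. If $x^\star$ has $s$ nonzero entries, the gain is at least $\sqrt{n/s}$.

## 3 Exact Importance Sampling with Limited Information

For a GLM, each partial derivative is the inner product of a stored vector with a residual that is common to all coordinates. We show how to sample from such inner products without computing them all.

### 3.1 The Sampling Oracle

The *ideal oracle* stores $v_1,\dots,v_n\in\mathbb R^d$ and supports two operations.

- **Replace**$(i,v)$ sets $v_i\leftarrow v$.
- **Draw**$(\omega)$, for $\omega\in\mathbb R^d$, puts $Z_i=|\langle v_i,\omega\rangle|$ and $Z=\sum_iZ_i$. It returns an index $i$ with probability $Z_i/Z$, together with an independent exponential variable $E$ of rate $Z$. If $Z=0$, it returns only $E=\infty$.

The variable $E$ takes the place of the normalizing constant, which is never computed exactly.

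**Theorem 3.1.** *Let $Q\ge1$, $0<\delta\le1/2$ and $\ell=\ln(nQ/\delta)$. There is a data structure with preprocessing time $O(nd\,\ell^3)$ and time $O(d\,\ell^5)$ per operation that has the following property. For every algorithm that chooses at most $Q$ operations adaptively from the previous answers, the whole run is within total variation distance $\delta$ of its run with the ideal oracle.*

The construction combines known tools. These are Cauchy sketches [18], their use for sampling by absolute inner products [2], and the passage from approximate counting to exact sampling by rejection [19]. Keeping the output law independent of a sketch also appears in $\ell_2$ samplers for interior point methods [3]. Here it lets one small sketch serve the whole run, whereas adaptive norm estimation uses a large pool of sketches [10].

### 3.2 Safe Bounds on Blocks

Pad the list with zero vectors and place it at the leaves of a binary tree of height $K=\lceil\log_2n\rceil$. We identify a node with its set $I$ of leaves and write $Z_I=\sum_{i\in I}Z_i$.

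Let $m$ be the smallest odd integer with $m\ge32K^2\ln(8nQ/\delta)$. Draw vectors $\xi_i\in\mathbb R^m$ with independent standard Cauchy entries, and store $M_I=\sum_{i\in I}\xi_iv_i^\top$ at every node. This takes time $O(ndm)$. A replacement changes $K+1$ of these matrices.

For a query $\omega$, put $U_i=Z_i$ at the leaves. At an inner node $I$ of height $j$, put
$$\hat Z_I=\operatorname{median}|M_I\omega|,\qquad U_I=e^{j/K}\hat Z_I .$$
Each of these numbers is computed on demand in time $O(md)$.

**Algorithm 2 (Draw).** If $U_{\rm root}=0$, return $E=\infty$. Otherwise set $E=0$ and repeat the following trial.

1. Add to $E$ an exponential variable of rate $U_{\rm root}$, and start at the root.
2. At an inner node $I$, move to each child $I'$ with probability $U_{I'}/U_I$. With the remaining probability, end the trial.
3. On reaching a leaf $i$, return $(i,E)$.

Report failure if the probabilities in step 2 sum to more than one, or after $\lceil5\ln(2Q/\delta)\rceil$ unsuccessful trials.

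*Proof of Theorem 3.1.* The time bounds follow from the description. Put $\eta=1/(2K)$. Call a query, together with the current stored vectors, *good* for $\xi$ if $e^{-\eta}Z_I\le\hat Z_I\le e^\eta Z_I$ at all inner nodes.

*A fixed query is likely to be good.* The entries of $M_I\omega$ are independent copies of $Z_IC$, where $C$ is standard Cauchy. The density of $\ln|C|$ is $1/(\pi\cosh t)$, which is symmetric and at least $1/4$ for $|t|\le1/2$. So each of the events $|C|>e^\eta$ and $|C|<e^{-\eta}$ has probability at most $1/2-\eta/4$. By Hoeffding's inequality, a given node violates the condition with probability at most $2e^{-m\eta^2/8}$. There are fewer than $2n$ inner nodes, so the query is bad with probability at most $\delta/(2Q)$.

*A good query is answered exactly.* If $I$ has height $j$ and children $I',I''$, then
$$U_{I'}+U_{I''}\le e^{(2j-1)\eta}Z_I\le U_I .$$
Thus step 2 is well defined. The probabilities along a path telescope, so a trial reaches leaf $i$ with probability $Z_i/U_{\rm root}$. By Poisson thinning, the procedure without a limit on the trials returns exactly the ideal law of $(i,E)$. A trial succeeds with probability $Z/U_{\rm root}\ge e^{-3/2}>1/5$. Hence the limit causes a failure with probability at most $\delta/(2Q)$.

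*Adaptive queries.* Fix $\xi$. We can couple the real run with an ideal run so that they agree until the ideal run makes a bad query or the limit on trials causes a failure. The law of the ideal run does not depend on $\xi$. When we average over $\xi$, its queries are therefore independent of $\xi$, and the first part applies to each of them. The two runs differ with probability at most $\delta/2+\delta/2$. ∎

## 4 Examples and Running Times

Let $A\in\mathbb R^{d\times n}$ have columns $a_i$. Let $h\colon\mathbb R^d\to\mathbb R$ be convex and differentiable, with value and gradient computable in time $O(d)$.

**The ideal CD sampling.** Take $f(x)=h(Ax)+\sum_i\psi_i(x_i)$ with smooth convex $\psi_i$. Store $v_i=\sqrt{L_i}\,(a_i,\psi_i'(x_i))$ and query $\omega=(\nabla h(Ax),1)$. With $g=\nabla f(x)$, the index has the optimal law of [27],
$$p_i^\star=\sqrt{L_i}|g_i|\big/\|\sqrt{\mathbf L}g\|_1 .$$
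By Cauchy–Schwarz, the step $-g_ie_i/L_i$ decreases $f$ in expectation by at least
$$\sum_ip_i^\star\frac{g_i^2}{2L_i}\ge\frac{\|g\|_2^4}{2\|\sqrt{\mathbf L}g\|_1^2}.$$
This is the full-information guarantee of [27]. It now takes one draw and one replacement, that is, time $\tilde O(d)$ per step.

**The ideal SGD sampling for the square loss.** Let $f=\frac1n\sum_if_i$ with $f_i(x)=\frac12(\langle a_i,x\rangle-b_i)^2$ on $\mathbb R^d$. Store $v_i=\|a_i\|_2(a_i,-b_i)$ and query $(x,1)$, so that $Z_i=\|\nabla f_i(x)\|_2$. Make $j\ge3$ draws, let $i$ be the first index, and put
$$\hat g=\frac{j-1}{n(E_1+\dots+E_j)}\cdot\frac{\nabla f_i(x)}{\|\nabla f_i(x)\|_2},$$
with $\hat g=0$ if $Z=0$. The inverse moments of the Gamma law give $\mathbb E\hat g=\nabla f(x)$ and $\mathbb E\|\hat g\|_2^2=\frac{j-1}{j-2}(Z/n)^2$. This is the optimal second moment [29] up to the factor $\frac{j-1}{j-2}$, in time $\tilde O(jd)$ per step.

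**Accelerated CD for GLMs.** We now state the main result.

**Theorem 4.1.** *Consider the problem*
$$\min_{0\le x_i\le c_i}\ f(x)=h(Ax)+\sum_{i=1}^n\Big(b_ix_i+\frac{\kappa_i}2x_i^2\Big),\qquad \kappa_i\ge0,\quad 0<c_i\le\infty .$$
*Given $\mathbf L$, $R\ge\|x^\star\|_1$ and $\Delta$ as in Section 2, a randomized algorithm finds a feasible $x$ with $f(x)-f^\star\le\varepsilon$, with probability at least $1-\delta$, in total time*
$$\tilde O\Big(nd+dR\sqrt{\operatorname{Tr}[\mathbf L]/\varepsilon}\Big).$$

The proof, in Appendix B.1, implements Algorithm 1 with Theorem 3.1. No sparsity, incoherence or strong convexity is assumed. The class contains nonnegative least squares and the dual of the soft-margin SVM without offset.

**Example 4.2 (sparse GLMs).** Let $F(x)=h(Ax)+\lambda\|x\|_1+\frac\kappa2\|x\|_2^2$ on $\mathbb R^n$, with $\lambda,\kappa\ge0$. Write $x=x'-x''$ with $x',x''\ge0$, use the matrix $[A,-A]$, and regularize both parts. The new objective is at least $F(x'-x'')$, with equality when the supports are disjoint. So Theorem 4.1 applies to the Lasso, the elastic net, and regularized logistic and squared hinge losses.

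**Matrix games.** Let $Y=\Delta^d$ and $\|a_i\|_\infty\le1$, which is a zero-sum game. Alternatively, let $Y$ be the Euclidean unit ball and $\|a_i\|_2\le1$, which is the hard-margin SVM with $n$ examples.

**Theorem 4.3.** *In both cases, for $0<\varepsilon\le1$, one can compute $\hat x\in\Delta^n$ and $\hat y\in Y$ such that, with probability at least $1-\delta$,*
$$\max_{y\in Y}\langle y,A\hat x\rangle-\min_{x\in\Delta^n}\langle\hat y,Ax\rangle\le\varepsilon,$$
*in time $\tilde O(nd+d\sqrt n/\varepsilon)$.*

The proof is in Appendix B.2. The table compares this with the first-order bounds known to us for dense matrices with $n\ge d$, omitting logarithms.

| Method | Running time | At $\varepsilon=n^{-1/2}$ |
|---|---|---|
| Stochastic primal-dual [11, 13] | $n/\varepsilon^2$ | $n^2$ |
| Variance reduction [9] | $nd+n\sqrt d/\varepsilon$ | $n^{3/2}d^{1/2}$ |
| Ball acceleration, Euclidean case [5] | $nd/\varepsilon^{2/3}+d\sqrt n/\varepsilon$ | $n^{4/3}d$ |
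| Ball acceleration with sketching [6] | $nd+n(d/\varepsilon)^{2/3}+d/\varepsilon^2$ | $n^{4/3}d^{2/3}$ |
| **Theorem 4.3** | $nd+d\sqrt n/\varepsilon$ | $nd$ |

The new bound is never larger than those of [5, 6, 9]. It is nearly linear in the input size for all $\varepsilon\ge n^{-1/2}$, where the other bounds in the table require at least $\varepsilon\ge d^{-1/2}$. Sublinear methods remain faster for $\varepsilon\gg d^{-1/2}$. Interior point methods, with time $\tilde O(nd+d^{2.5})$ for linear programs [3], remain preferable at high accuracy.

## 5 Limits of Adaptive Sampling

We first show that observed partial derivatives cannot replace the sampler. Call a method *local* if it sees only the column norms and the partial derivatives it requests, and if its query points and output are supported on coordinates where it has seen a nonzero derivative. When started at the origin, CD with fixed sampling is local, with or without acceleration. So is the scheme of [27] with its Cauchy–Schwarz bounds.

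**Proposition 5.1.** *For $1\le m\le n/2$ there is a distribution over least squares problems with $L_i=1$, $x^\star\ge0$ and $\|x^\star\|_1\le m$ with the following property. Any local method that uses at most $nm/32$ partial derivatives reaches accuracy $1/(9m)$ with probability at most $1/4$.*

For $m\approx n^{1/3}$, local methods thus need $\Omega(n^{4/3})$ partial derivatives, while Algorithm 1 needs $\tilde O(n)$ updates. The instance is Nesterov's chain hidden by a random permutation, a device also used in [5].

The second limit concerns SGD. The Orthogonal Vectors conjecture states that no randomized algorithm decides whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair in time $N^{2-c}\operatorname{poly}(d)$, for any $c>0$. It follows from the randomized Strong Exponential Time Hypothesis [28]. For gradient norms $G_i=\|\nabla f_i(x)\|_2$, the *competitive ratio* of a distribution $p$ is $\sum_i(G_i^2/p_i)/\|G\|_1^2$.

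**Proposition 5.2.** *Let $f_i(x)$ be the logistic or squared hinge loss of $\langle a_i,x\rangle$. Suppose that, after polynomial preprocessing, one can draw for any $x$ from a distribution with competitive ratio at most $n^\alpha$, in time $n^\beta\operatorname{poly}(d)$ per independent draw, where $\alpha,\beta\ge0$. Then $\alpha+\beta\ge1$, unless the Orthogonal Vectors conjecture fails.*

This statement concerns arbitrary query points and does not exclude amortization along particular trajectories. Both proofs are in Appendix C.

## 6 Conclusion

For CD on GLMs, gradient-based sampling costs no more than fixed sampling, up to logarithmic factors. Safe bounds on blocks, combined with rejection, give the exact distribution. Together with a barrier in the mirror map, these draws improve worst-case running times for sparse regression, support vector machines and rectangular games.

Our results are theoretical, and the logarithmic factors are large. They also price a step at $d$ operations, which is the right cost for dense data. We leave open whether a draw can be made as cheap as a sparse column, and whether Theorem 4.1 extends to every separable convex regularizer.

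## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML 2016.

[2] J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020. arXiv:2011.02466.

[3] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC 2021.

[4] S. Bubeck, M. B. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT 2018.

[5] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT 2021.

[6] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA 2024.

[7] Y. Carmon, A. Jambulapati, L. O'Carroll, A. Sidford. Extracting dual solutions via primal optimizers. ITCS 2025.

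[8] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim., 1993.

[9] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS 2019.

[10] Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. NeurIPS 2020. arXiv:2010.11252.

[11] K. L. Clarkson, E. Hazan, D. P. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.

[12] O. Fercoq, P. Richtárik. Accelerated, parallel, and proximal coordinate descent. SIAM J. Optim., 2015.

[13] M. D. Grigoriadis, L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett., 1995.

[14] Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS 2013.

[15] Yu. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.

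[16] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[17] M. Sion. On general minimax theorems. Pacific J. Math., 1958.

[18] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.

[19] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.

[20] V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. FOCS 2010.

[21] S. Mahabadi, D. P. Woodruff, S. Zhou. Adaptive sketches for robust regression with importance sampling. arXiv:2207.07822, 2022.

[22] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim., 2012.

[23] Yu. Nesterov, S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. SIAM J. Optim., 2017.

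[24] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. ICML 2015.

[25] Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling I: algorithms and complexity. Optim. Methods Softw., 2016.

[26] A. Sidford, K. Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. FOCS 2018.

[27] S. U. Stich, A. Raj, M. Jaggi. Safe adaptive importance sampling. NIPS 2017. arXiv:1711.02637.

[28] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci., 2005.

[29] P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. ICML 2015.

# Appendix

## A Analysis of Algorithm 1

Let $D(u,z)=\phi(u)-\phi(z)-\phi'(z)(u-z)$, summed over coordinates for vectors. For positive scalars put
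$$D_1(u,z)=u\ln\frac uz-u+z,\qquad D_2(u,z)=\nu\Big(\frac uz-1-\ln\frac uz\Big).$$
These are the Bregman divergences that belong to the second derivatives $1/z$ and $\nu/z^2$. Comparing second derivatives gives
$$\max\{D_1,D_2\}\le D\le D_1+D_2,\qquad D(u,z)\ge\frac{(u-z)^2}{2\max\{u,z\}}. \tag{4}$$

We define $z_i^+$ by (3) for every $i$, whether or not it is drawn, and write $D_i^+=D(z_i^+,z_i)$. The symbol $\mathbb E_k$ denotes expectation given the run before iteration $k$. The iterates at that time are $x^k,z^k,w^k$.

### A.1 A Single Coordinate

**Lemma A.1 (feasibility).** *At all times $0<z_i\le c_i$, $\ 0<w_i\le1$ and $x_i\in w_iz_i+(1-w_i)[0,c_i]$.*

*Proof.* This holds initially. Since $\phi'$ maps $(0,\infty)$ onto $\mathbb R$, step (3) keeps $z_i$ in $(0,c_i]$. Step 1 gives $y_i\in\bar w_iz_i+(1-\bar w_i)[0,c_i]$ with $\tau\le\bar w_i\le1$, which settles the case $i\notin S_k$. If $i\in S_k$, the new $x_i$ lies in
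$$\frac\tau{p_i}z_i^++\Big(\bar w_i-\frac\tau{p_i}\Big)z_i+(1-\bar w_i)[0,c_i].$$
The middle coefficient is nonnegative because $p_i\ge r_i$. ∎

In particular $\tau\le r_i\le1$ and $q_i\le1$, so the numbers in (2) are probabilities.

**Lemma A.2 (step length).** *In every iteration and for every $i$:*

*(i) $z_i^+\le2z_i$ or $p_i\ge1/2$;*

*(ii) $D_i^+\ge\frac{\nu}{75}(s_i/p_i)^2$.*

*Proof.* We drop the index $i$. If $z>c/2$, then $z^+\le c<2z$ and $s=0$, so both claims hold.

Let $z\le c/2$ and $\gamma=\alpha_k\chi g$. Let $ze^{t}$ be the value in (3) before truncation at $c$. Then
$$-\frac\gamma p=\chi\big(\phi'(ze^t)-\phi'(z)\big)=\int_0^t\chi\max\Big\{1,\frac\nu ze^{-v}\Big\}\,dv .$$
Since $1/\chi=\max\{1,\nu/z\}$, the integrand lies between $1$ and $e^{-v}$. For either sign of $t$ we obtain
$$1-e^{-t}\le-\gamma/p\le t. \tag{5}$$

(i) If $|\gamma|>1/4$, then $p\ge s\ge1-e^{-1}>1/2$. Otherwise $p\ge1-e^{-4|\gamma|}\ge2|\gamma|$, and (5) gives $e^t\le2$.

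(ii) Put $\theta=s/p$, so that $\theta\le\min\{1,4|\gamma|/p\}$. If $\gamma\le0$, then (5) and $c\ge2z$ give
$$\ln(z^+/z)\ge\min\{t,\ln2\}\ge\theta/4 .$$
If $\gamma>0$, then (5) gives
$$\ln(z^+/z)=t\le-\ln(1+\theta/4)\le-\theta/5 .$$
The function $e^v-1-v$ increases with $|v|$ on each side of zero and is at least $v^2/3$ for $|v|\le1$. Hence $D_2(z^+,z)\ge\nu\theta^2/75$, and (4) finishes the proof. ∎

**Lemma A.3 (cost of sampling).** *In every iteration and for every $i$,*
$$p_i\le2\tau+2Hq_i+\frac{75H^2}{\nu}\,p_iD_i^++2\,\mathbb E_k\big[\ln w_i^{k+1}-\ln w_i^k\big].$$

*Proof.* We again drop the index. From $(1-\tau)w=(1-r)\bar w$ we get
$$\ln\frac{\bar w}{w}\ge1-\frac w{\bar w}=\frac{r-\tau}{1-\tau}\ge r-\tau .$$
With probability $p$, the weight $\bar w$ is then multiplied by $r/p$. Since $\tau\le r\le p\le1$,
$$p\ln\frac pr=r\ln\frac pr+(p-r)\ln\frac pr\le(p-r)\Big(1+\ln\frac1\tau\Big).$$
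Together with the union bound $p-r\le q+s$, this yields
$$\mathbb E_k[\ln w^{k+1}-\ln w^k]\ge p-\tau-H(p-r)\ge p-\tau-Hq-Hs .$$
Finally, Lemma A.2(ii) gives
$$Hs\le\frac p2+\frac{H^2s^2}{2p}\le\frac p2+\frac{75H^2}{2\nu}\,pD^+ .$$
Substituting and rearranging proves the claim. ∎

### A.2 The Potential

Let $\zeta=\Gamma_0/\Gamma_T$ and $u=(1-\zeta)x^\star+\zeta x^0$. Then $u\in X$ has positive entries, $\|u\|_1\le R$ and $f(u)-f^\star\le\zeta\Delta$. Define
$$\Phi_k=\Gamma_k\big(f(x^k)-f^\star\big)+D(u,z^k)+(\Gamma_T-\Gamma_k)\big(f(u)-f^\star\big).$$
All three terms are nonnegative, by Lemma A.1.

**Lemma A.4.** *We have $\Gamma_T\le2B/\varepsilon$, $\ \tau T\le\Lambda$ and $\Phi_0\le\Lambda R$.*

*Proof.* The first claim holds because $\Gamma_0<B/\varepsilon$ and $\tau\le1/2$. It gives $1/\zeta\le16\Lambda\Delta/\varepsilon$, and so
$$3+\ln n+\ln\frac1\zeta\le6+\ln\frac{n\Delta}\varepsilon+\ln\Lambda=\frac\Lambda2+\ln\Lambda\le\Lambda. \tag{6}$$
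The second claim follows from $\tau T\le-T\ln(1-\tau)=\ln(1/\zeta)$.

For the third, recall that either $x_i^0=\nu$ or $x_i^0=c_i\ge u_i$. In both cases $\zeta\le u_i/x_i^0\le n$ and $\nu(u_i/x_i^0-1)\le u_i$. By (4),
$$D(u_i,x_i^0)\le(u_i\ln n-u_i+\nu)+\big(u_i+\nu\ln(1/\zeta)\big).$$
Summing gives $D(u,x^0)\le R(1+\ln n+\ln(1/\zeta))$. The other two terms of $\Phi_0$ are at most $R$ each, so (6) applies. ∎

**Lemma A.5 (one-step progress).** *Put $\mathcal D_k=\sum_ip_iD_i^+$. If $k<T$ and $\Phi_k\le B$, then $\sum_iq_i\le1$ and*
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\tfrac12\mathcal D_k .$$

*Proof.* The inequality $D_1(u_i,z_i/2)\ge0$ is equivalent to $D_1(u_i,z_i)\ge z_i/2-u_i\ln2$. Hence $\|z\|_1\le2B+2R\le3B$, and Cauchy–Schwarz gives $\sum_iq_i\le1$.

*The quadratic term.* Put $t_i=|z_i^+-z_i|$, $\ m_i=\max\{z_i,z_i^+\}$ and $W=B\operatorname{Tr}[\mathbf L]$. By (4), $t_i^2\le2m_iD_i^+$. Independence of the coins and Cauchy–Schwarz give
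$$\begin{aligned}\mathbb E_k\Big(\sum_{i\in S_k}\frac{\sqrt{L_i}\,t_i}{p_i}\Big)^2&\le\sum_i\frac{L_it_i^2}{p_i}+\Big(\sum_i\sqrt{L_i}\,t_i\Big)^2\\&\le\Big(\max_i\frac{2L_im_i}{p_i^2}+\sum_i\frac{2L_im_i}{p_i}\Big)\mathcal D_k .\end{aligned} \tag{7}$$
By Lemma A.2(i), each index is of one of two kinds.

- If $m_i\le2z_i$, we use $p_i\ge q_i$ and $L_iz_i=3Wq_i^2$. They give $2L_im_i/p_i^2\le12W$ and $2L_im_i/p_i\le12Wq_i$.
- If $p_i\ge1/2$, we use $m_i\le R$. It gives $2L_im_i/p_i^2\le8RL_i\le12W$ and $2L_im_i/p_i\le4RL_i\le BL_i$.

So the bracket in (7) is at most $12W+12W+W=25W$. Our parameters satisfy $\frac12\Gamma_{k+1}\tau^2\cdot25W\le25/64<1/2$. Also $\mathbb E_k[x^{k+1}-y]=\tau(z^+-z)$. Inequality (1) therefore yields
$$\Gamma_{k+1}\mathbb E_kf(x^{k+1})\le\Gamma_{k+1}f(y)+\alpha_k\langle g,z^+-z\rangle+\tfrac12\mathcal D_k. \tag{8}$$

*The coupling.* We have $\Gamma_k(x^k-y)+\alpha_k(z-y)=0$. Bounding $f(x^k)$ and $f(u)$ from below by the tangent at $y$ gives
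$$\Gamma_{k+1}f(y)\le\Gamma_kf(x^k)+\alpha_kf(u)+\alpha_k\langle g,z-u\rangle. \tag{9}$$

*The mirror step.* The point $z_i^+$ minimizes $\alpha_kg_iv+p_iD(v,z_i)$ over $0<v\le c_i$. Its optimality condition and the three-point identity [8] give
$$\alpha_kg_i(z_i^+-u_i)\le p_i\big(D(u_i,z_i)-D(u_i,z_i^+)-D_i^+\big).$$
Coordinate $i$ of $z$ moves to $z_i^+$ with probability $p_i$ and otherwise stays. Summing over $i$, we get
$$\alpha_k\langle g,z^+-u\rangle\le D(u,z^k)-\mathbb E_kD(u,z^{k+1})-\mathcal D_k. \tag{10}$$

Now add (8), (9) and (10) and subtract $\Gamma_{k+1}f^\star$ from both sides. The resulting term $\alpha_k(f(u)-f^\star)$ is exactly the decrease of the last term of $\Phi_k$. This proves the lemma. ∎

### A.3 Proof of Theorem 2.1

Feasibility is Lemma A.1. The bounds on $T$ and $N$ follow from Lemma A.4 and the choice of $\tau$.

Let $\sigma$ be the first $k\le T$ with $\Phi_k>B$, or $\sigma=T$ if there is none. Summing Lemma A.5 up to this bounded stopping time gives
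$$\mathbb E\Phi_\sigma+\tfrac12\,\mathbb E\sum_{k<\sigma}\mathcal D_k\le\Phi_0\le\Lambda R=B/8 .$$
By Markov's inequality, $\Phi_\sigma\le B$ with probability at least $7/8$. In that case $\sigma=T$ and $f(x^T)-f^\star\le B/\Gamma_T\le\varepsilon$.

Next, sum Lemma A.3 over all $i$ and all $k<\sigma$, and take expectations. The logarithmic terms telescope to a nonpositive number, because $w_i^0=1\ge w_i^\sigma$. Hence
$$\mathbb E\sum_{k<\sigma}|S_k|\le2n\tau T+2HT+\frac{75H^2}\nu\cdot2\Lambda R\le2n\Lambda+2HT+150H^2\Lambda n\le N .$$
This sum exceeds $8N$ with probability at most $1/8$. A union bound completes the proof. ∎

## B Running Times

### B.1 Proof of Theorem 4.1

We first implement iteration $k$ with $O(1+|S_k|)$ operations of the ideal oracle and $\tilde O(d(1+|S_k|))$ further time.

*Iterates.* As in [12, 14], the vectors are stored implicitly. For $i\notin S_k$, both $x_i-z_i$ and $1-w_i$ are multiplied by $1-\tau$. We can therefore write
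$$x_i=z_i+(1-\tau)^k\beta_i,\qquad w_i=1-(1-\tau)^k\beta_i',$$
where $z_i,\beta_i,\beta_i'$ change only when $i$ is drawn. We maintain $Ax$ and $Az$ explicitly. This gives $Ay$, $\nabla h(Ay)$ and any single $g_i$ or $p_i$ in time $O(d)$.

*The gradient coins.* The oracle stores, in dimension $d+2$,
$$v_i=\chi_i\,\big(a_i,\ b_i+\kappa_iz_i,\ \kappa_i\beta_i\big).$$
For the query $\omega=4\alpha_k\big(\nabla h(Ay),\,1,\,(1-\tau)^{k+1}\big)$ we have $Z_i=4\alpha_k\chi_i|g_i|$.

Start a clock at zero. Call Draw$(\omega)$ and add $E$ to the clock. If the clock exceeds one, stop. Otherwise record the index, replace its vector by zero, and repeat.

By memorylessness, this lists the indices whose independent exponential clocks of rates $Z_i$ ring by time one. So the indices are recorded independently, with probabilities $1-e^{-Z_i}=s_i$. At the end of the iteration we store the new $v_i$ for all $i\in S_k$.

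*The other coins.* Until $i$ is drawn again, $q_i$ is constant and $r_i$ evolves deterministically. The identity $1-r_i=(1-\tau)w_i/\bar w_i$ makes the product of the failure probabilities telescope. Starting from weight $w_i$, neither coin succeeds in the next $j$ iterations with probability
$$(1-q_i)^j\,\frac{(1-\tau)^jw_i}{1-(1-\tau)^j(1-w_i)} .$$
We sample the first success time by inversion, using binary search over $j\le T$, and keep these times in a heap. The time for $i$ is sampled afresh whenever $i$ is updated.

*Total cost.* We abort the run if the number of updates exceeds $8N$, so it makes $Q=O(N)$ oracle operations. We replace the ideal oracle by Theorem 3.1 with error $1/12$, and also abort if the data structure reports failure. The run then takes time $\tilde O(nd+dN)$ and, by Theorem 2.1, succeeds with probability at least $2/3$.

Every completed run has a feasible output, since Lemma A.1 holds for any sets $S_k$. We make $O(\ln(1/\delta))$ independent runs, evaluate each output in time $O(nd)$, and return the best. ∎

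### B.2 Proof of Theorem 4.3

We use smoothing [15] for $\hat x$ and the recursive regularization of [7] for $\hat y$. The details are included for completeness.

On the simplex, let $\|\cdot\|$ be the $\ell_1$ norm and $V$ the Kullback–Leibler divergence. On the ball, let $\|\cdot\|$ be the Euclidean norm and $V(y,y')=\frac12\|y-y'\|^2$. In both cases $V(y,y')\ge\frac12\|y-y'\|^2$. For the center $y_0$ of $Y$ we have $V(\cdot,y_0)\le\Omega:=1+\ln d$ on $Y$. The function $G(y)=\min_i\langle y,a_i\rangle$ is 1-Lipschitz, and the value of the game is $v=\max_YG$.

Fix $0<\eta\le1$ and put $\mu_j=2^j\eta/\Omega$. Starting from $P_0=\mu_0V(\cdot,y_0)$, define
$$h_j(s)=\max_{y\in Y}\big\{\langle y,s\rangle-P_j(y)\big\},\qquad v_j=\min_{x\in\Delta^n}h_j(Ax)=\max_Y(G-P_j).$$
The last equality is the minimax theorem [17]. In round $j$ we compute $x_j\in\Delta^n$ with $h_j(Ax_j)\le v_j+\eta$, and set
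$$y_{j+1}=\nabla h_j(Ax_j),\qquad P_{j+1}=P_j+\mu_jV(\cdot,y_{j+1}).$$
The divergences in $P_j$ have total weight $\mu_j$. Thus $h_j$ is $1/\mu_j$-smooth in the dual norm. Its value and gradient take time $O(d)$, by a softmax or a projection onto the ball.

*One round.* Write $\Sigma(x)=\sum_ix_i$ and consider, for $x\ge0$,
$$f(x)=h_j(Ax)+\frac{(\Sigma(x)-1)^2}{2\eta}.$$
After adding a row of ones to $A$, this has the form of Theorem 4.1, with $L_i\le(\Omega+1)/\eta$. Clearly $f^\star\le v_j$.

The map $x\mapsto h_j(Ax)$ is 1-Lipschitz in $\ell_1$. Hence $f(x)\ge v_j-|\Sigma-1|+(\Sigma-1)^2/(2\eta)$. So a minimizer exists and satisfies $\Sigma\le1+2\eta$. We may take $R=3$ and $\Delta=6+2/\eta$.

Theorem 4.1 gives $x$ with $f(x)\le f^\star+\eta/2$ in time $\tilde O(nd+d\sqrt n/\eta)$. Its entries are positive by Lemma A.1. The point $x_j=x/\Sigma(x)$ satisfies
$$h_j(Ax_j)\le h_j(Ax)+|\Sigma(x)-1|\le f(x)+\eta/2\le v_j+\eta .$$

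*The strategy $\hat x$.* Take $\hat x=x_0$. Since $0\le P_0\le\eta$, we have $v-\eta\le v_0\le v$ and
$$\max_{y\in Y}\langle y,A\hat x\rangle\le h_0(A\hat x)+\eta\le v+2\eta .$$

*The strategy $\hat y$.* Let $y_j^\star$ maximize $G-P_j$. The point $y_{j+1}$ attains the maximum in $h_j(Ax_j)$, so its optimality condition gives
$$\mu_jV(y_j^\star,y_{j+1})\le h_j(Ax_j)-\langle y_j^\star,Ax_j\rangle+P_j(y_j^\star)\le h_j(Ax_j)-v_j\le\eta .$$
Evaluating $G-P_{j+1}$ at $y_j^\star$ shows $v_{j+1}\ge v_j-\eta$.

Let $J=\lceil\log_2(2\Omega/\eta^2)\rceil$ and $\hat y=y_{J+1}$. Then $\mu_J\ge2/\eta$, so $\|\hat y-y_J^\star\|\le\eta$. Therefore
$$G(\hat y)\ge G(y_J^\star)-\eta\ge v_J-\eta\ge v-(J+2)\eta .$$
The gap of $(\hat x,\hat y)$ is at most $(J+4)\eta$. This is at most $\varepsilon$ for some $\eta=\Theta(\varepsilon/\ln(2d/\varepsilon))$. Running each of the $J+1$ rounds with failure probability $\delta/(J+1)$ completes the proof. ∎

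## C Lower Bounds

*Proof of Proposition 5.1.* Let $M=2m-1$ and $d=n+1$. Following the chain of [16], take the columns $e_j-e_{j+1}$ for $j\le M$. Add the columns $\sqrt2\,e_{j+1}$ for $M<j\le n$, and put all columns in uniformly random order. Let $f(x)=\frac14\|Ax-e_1\|_2^2$, so that $L_i=1$.

The minimizer gives weight $1-j/(2m)$ to the $j$-th chain column and zero to the added columns. Hence $\|x^\star\|_1\le m$ and $f^\star=1/(8m)$.

Suppose $x$ is supported on the first $k$ chain columns. Then the residual is supported on the first $k+1$ rows and sums to $-1$, so $f(x)\ge1/(4(k+1))$. Moreover, only the first $k+1$ chain columns can have nonzero derivatives. A local method thus discovers the chain in order. With fewer than $m$ discoveries, its error is at least $1/(8m)$.

Fix the random bits of the method. Its history up to the $k$-th discovery is determined by the positions of the first $k$ chain columns. For $k<m$, the next position is therefore uniform among $n-k\ge n/2$ candidates. The answers do not depend on that position until it is queried. So the next discovery occurs within $n/16$ queries with conditional probability at most $1/8$.

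Among the first $m$ discoveries, the expected number of such fast ones is at most $m/8$. Making $m$ discoveries within $nm/32$ queries requires at least $m/2$ fast ones. By Markov's inequality, this has probability at most $1/4$. ∎

*Proof of Proposition 5.2.* Given $b_1,\dots,b_n,b\in\{0,1\}^{d-1}$, put $a_i=(b_i,1)$ and $x=(\ln(2nd)\,b,0)$. Let $O$ be the set of $i$ with $\langle b_i,b\rangle=0$.

For both losses, $\ln(1+e^{-t})$ and $\max\{0,1-t\}^2$, we have $G_i\ge1/2$ on $O$ and $G_i\le1/(2n)$ outside $O$. If $O$ is nonempty, it therefore carries at least half of $\|G\|_1$. By Cauchy–Schwarz,
$$n^\alpha\|G\|_1^2\ge\sum_{i\in O}\frac{G_i^2}{p_i}\ge\frac{\|G\|_1^2}{4\,p(O)} .$$
So $\lceil8n^\alpha\rceil$ draws find an element of $O$ with probability at least $1-e^{-2}$. Each draw can be checked in time $O(d)$.

It remains to absorb the preprocessing, by the usual partition argument (cf. [20]). Suppose it takes time $n^C\operatorname{poly}(d)$ with $C\ge1$. Given two sets of $N$ vectors, split the first into groups of size $n=\lceil N^{1/(2C)}\rceil$. Query every group with every vector of the second set. The total time is
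$$\big(N^{3/2}+N^2n^{\alpha+\beta-1}\big)\operatorname{poly}(d),$$
which contradicts the conjecture if $\alpha+\beta<1$. ∎
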